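# Linear Growth of the Localization Length in a Weak Magnetic Field for Multichannel Anderson Wires with Continuous Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization length $\xi$ of the Anderson model on a wire of fixed finite cross section, in a weak magnetic field $B$ that is uniform along the wire. The on-site energies are independent and identically distributed, with a density and finite moments of all orders. The disorder need not be weak. We assume that two channels are open for some on-site energies in the interior of the support of their distribution. For Gaussian disorder this holds at every energy. We prove that $1/\xi(B)=1/\xi(0)-c|B|+O(|B|^{1+\eta})$ with $c>0$ and $\eta>0$. Thus every sufficiently weak field increases the localization length, and the orthogonal–unitary crossover begins with a cusp. The slope is expressed through the zeros of a real zero-field amplitude. The same law holds for a chain of Pandey–Mehta random matrices. The constants depend on the cross section, the disorder and the energy.

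## 1 Introduction

A magnetic field suppresses the interference between time-reversed paths. For a chaotic cavity, Pluhař, Weidenmüller, Zuk and Lewenkopf [1] calculated this effect from the Pandey–Mehta Hamiltonian [2]. They found a nearly Lorentzian dip in the mean conductance. Its width is set by the competition between the time needed to break the symmetry and the time needed to escape. In a long disordered wire the electron does not escape, and the quantity that responds to the field is the localization length $\xi$.

For thick wires, $\xi$ is predicted to double between the orthogonal and the unitary class [3–5]. The intermediate regime has been treated by scaling arguments [6], by spectral determinants [7], by supersymmetry [8] and numerically [9]. An exact Lyapunov spectrum is known for a white-noise wire within the unitary class [10]. For the lattice Anderson model, general theorems show that $\xi$ is finite [11] and that Lyapunov exponents are Hölder continuous in parameters [12]. They do not say in which direction a field changes $\xi$, and we know of no rigorous result that does.

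Our aim is to determine both the sign and the order of the change. We prove that

$$
\frac1{\xi(B)}=\frac1{\xi(0)}-c\,|B|+O(|B|^{1+\eta}),\qquad c>0,\quad\eta>0. \tag{1}
$$

The cross section is any fixed finite connected graph, and the field is uniform along the wire. The disorder must have a density and finite moments, and two channels must be open in the sense of Section 2. For example, Eq. (1) holds for centred box disorder of any strength, at every energy at which the clean wire has at least two propagating modes.

The mechanism is simple. At zero field an amplitude $a$ is real, and a weak field turns it into $a+iBb$ with $b$ real. If $(a,b)$ has a smooth, rapidly decaying density, then

$$
\mathbb E\ln|a+iBb|-\mathbb E\ln|a|=\pi|B|\;\mathbb E\big[\delta(a)\,|b|\big]+o(B). \tag{2}
$$

The field fills in the zeros of the amplitude. This observation is due to Nguyen, Spivak and Shklovskii [13], who applied it to directed paths in hopping conduction; see also [14].

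Three problems arise in passing from (2) to (1). First, $\xi$ is defined by an infinite wire, so the limits of large length and small field must be interchanged. Second, different parts of the wire contribute to $b$ with different signs and might cancel. Third, $1/\xi$ is the difference of two growth rates, and a cusp in one might compensate a cusp in the other. We solve the first problem with a Lipschitz estimate for an averaged logarithm. For the second we resample the disorder while keeping the zero-field transfer matrix fixed. The third is settled by symmetry: one of the two cusps is absent.

Section 2 defines the models, and Section 3 isolates the part of the field that cannot be gauged away. Section 4 reduces the problem to a finite segment. The theorem is stated and proved in Section 5 and interpreted in Section 6. Section 7 contains the conclusions. Two technical lemmas are proved in the appendices.

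## 2 The Model

The wire consists of slices $n\in\mathbb Z$ with $N\ge2$ states each. At a fixed real energy $E$, the Schrödinger equation is

$$
D\psi_{n+1}+D^*\psi_{n-1}+H_n(\alpha)\psi_n=E\psi_n,\qquad \psi_n\in\mathbb C^N. \tag{3}
$$

The real parameter $\alpha$ describes the field. We treat two models together.

**Model I (Anderson wire).** The cross section is a connected graph on $N$ vertices with adjacency matrix $h$. The vector potential $\alpha$ consists of longitudinal phases $\alpha_x$ and transverse phases $\alpha_{xy}=-\alpha_{yx}$ on the edges. We set

$$
D=\operatorname{diag}(e^{i\alpha_x}),\qquad H_n(\alpha)_{xy}=h_{xy}e^{i\alpha_{xy}}+V_n(x)\delta_{xy}.
$$

The $V_n(x)$ are independent and identically distributed, with a density and finite moments of all orders.

We call $\alpha$ a *pure gauge* if $\alpha_x$ is independent of $x$ and $\alpha_{xy}=\chi_x-\chi_y$ for some $\chi$. Adding a pure gauge does not change the Lyapunov exponents, so we always assume $\sum_x\alpha_x=0$. A strip with flux $B$ per plaquette has $\alpha_x=B\,(x-\frac{N+1}2)$ and $\alpha_{xy}=0$.

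**Model II (chain of random matrices).** Here $D=1$ and $H_n(\alpha)=H_n^{(S)}+i\alpha H_n^{(A)}$. The $H_n^{(S)}$ are GOE matrices and the $H_n^{(A)}$ are Gaussian real antisymmetric matrices, all independent. This is a chain in the spirit of [15], built from the Hamiltonians of [1] with $\alpha=\sqrt{t/N}$. Only $\alpha=0$ counts as a pure gauge.

In both models, the transfer matrix acting on $(\psi_n,D^*\psi_{n-1})$ is

$$
T_n=\begin{pmatrix}D^*&0\\0&D^*\end{pmatrix}\begin{pmatrix}E-H_n(\alpha)&-1\\1&0\end{pmatrix}.
$$

We write $M_n$ for its value at $\alpha=0$, and put $T^{(m)}=T_m\cdots T_1$ and $M^{(m)}=M_m\cdots M_1$. Let

$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \omega(x,y)=x^TJy.
$$

Then $T_n^*JT_n=J$, and $M_n$ belongs to $G=\mathrm{Sp}(2N,\mathbb R)$. The Lyapunov exponents $\gamma_1\ge\dots\ge\gamma_{2N}$ are symmetric about zero. They and the localization length are defined by

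$$
\Gamma_k(\alpha)=\gamma_1+\dots+\gamma_k=\lim_{m\to\infty}\frac1m\,\mathbb E\ln\|\Lambda^kT^{(m)}\|,\qquad \xi=\frac1{\gamma_N}.
$$

A value of $H_n(0)$ is an *admissible slice* if all its random entries lie in the interior of the support of their distribution. Its number of *open channels* is the number of its eigenvalues in $(E-2,E+2)$. An admissible slice with at least two open channels exists in each of the following cases.

* In Model I, the support contains a neighbourhood of zero and the clean wire has at least two propagating modes. Take $V=0$.
* In Model I, the support is $\mathbb R$ and $E$ is arbitrary. Take $V=E$ on two sites and $V$ very large elsewhere.
* In Model II, $E$ is arbitrary. The slice $H^{(S)}=E$ has $N$ open channels.

Constants $C$ may depend on the model, the disorder, $N$ and $E$, but not on $\alpha$ or on the length of a segment. For $|\alpha|\le1$, the norms of $T_n^{\pm1}$ and of the first two $\alpha$-derivatives of $T_n$ are bounded by a function of slice $n$ with all moments finite. For a product of $m$ factors, each fixed moment of these norms is therefore at most $C^m$.

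## 3 Magnetic-Field Parameter

To first order, $T_n=(1+iY_n+O(|\alpha|^2))M_n$, where

$$
Y_n=-\begin{pmatrix}a&b\\0&a\end{pmatrix}. \tag{4}
$$

In Model I, $a=\operatorname{diag}(\alpha_x)$ and $b_{xy}=h_{xy}\alpha_{xy}$. In Model II, $a=0$ and $b=\alpha H_n^{(A)}$. In both cases $Y_n$ is linear in $\alpha$ and belongs to

$$
\mathfrak m=\{Y\text{ real}:\ JY\text{ antisymmetric},\ \operatorname{tr}Y=0\}.
$$

The group $G$ acts irreducibly on $\mathfrak m$ by conjugation; this is its representation on primitive bivectors. For a segment we have

$$
T^{(m)}=\big(1+iY^{(m)}+O(|\alpha|^2)\big)M^{(m)},\qquad
Y^{(m)}=\sum_{j=1}^m(M_m\cdots M_{j+1})\,Y_j\,(M_m\cdots M_{j+1})^{-1}. \tag{5}
$$

The next lemma says that the response to a true field is still random when the zero-field transfer matrix is known. It is proved in Appendix A.

**Lemma 1.**

(a) *For some $n$, the map from the random entries of $n$ slices to $M^{(n)}\in G$ is a submersion outside a proper algebraic set. In particular, $M^{(n)}$ has a density on $G$.*

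(b) *If $\alpha$ is not a pure gauge, then for some $n$ the pair $(M^{(n)},Y^{(n)})$ has a density on $G\times\mathfrak m$.*

We use the following theorem of Gol'dsheid and Margulis [11]. If independent, identically distributed matrices have a finite logarithmic moment, and their support generates a Zariski-dense subgroup of $\mathrm{Sp}(2N,\mathbb R)$, then their $2N$ Lyapunov exponents are distinct. By Lemma 1(a), it gives

$$
\gamma_k(0)>\gamma_{k+1}(0)\qquad(1\le k\le N). \tag{6}
$$

## 4 Transfer-Matrix Formalism

Fix $1\le k\le N$. We represent a $k$-plane by a decomposable vector $v=x_1\wedge\dots\wedge x_k\in\Lambda^k\mathbb C^{2N}$. We write $Tv$ for $(\Lambda^kT)v$, and $Y\cdot v$ for the derivative of $(1+\varepsilon Y)v$ at $\varepsilon=0$. The overlap of $v$ with $w=w_1\wedge\dots\wedge w_k$ is

$$
\langle w,v\rangle=\det[\omega(w_i,x_j)].
$$

It extends bilinearly to all $k$-vectors and is invariant under $G$. The symbol $\perp$ always refers to $\omega$, and a plane is isotropic if $v\subset v^\perp$.

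### 4.1 Stationary Measures

Let $\mathcal I$ be the compact manifold of real isotropic $k$-planes. The subgroup $\mathrm U(N)=G\cap\mathrm O(2N)$ acts transitively on it. Choose stationary probability measures $\nu^+$ for $M_n$ and $\nu^-$ for $M_n^{-1}$ on $\mathcal I$. They describe boundary conditions imposed by field-free half-wires on the left and on the right.

**Lemma 2.** *The measures $\nu^\pm$ have $C^1$ densities $\rho^\pm$ with respect to the $\mathrm U(N)$-invariant measure.*

*Proof.* We use a familiar smoothing argument; compare [16]. A matrix $P\in G$ acts on $C^1$ densities with norm at most $C\|P\|^r$, for some $C,r\ge1$. By Lemma 1(a), the law of $M^{(n)}$ can be written as $\sigma+\tau$, where $\sigma$ has a smooth compactly supported density and $\int C\|P\|^r\,d|\tau|\le\frac12$. Iterating the equation $\nu^+=\sigma*\nu^++\tau*\nu^+$ gives

$$
\nu^+=\sum_{j\ge0}\tau^{*j}*\sigma*\nu^+.
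$$

The measure $\sigma*\nu^+$ is smooth because $G$ is transitive, and the series converges in $C^1$. The same proof applies to $\nu^-$. ∎

### 4.2 Ensemble Average

With $w$ of unit norm, define

$$
U(v)=\int\ln|\langle w,v\rangle|\,d\nu^-(w).
$$

We perform the integral one vector at a time. Let $W_j$ be the Euclidean orthogonal complement of $w_1,Jw_1,\dots,w_j,Jw_j$, with $W_0=\mathbb R^{2N}$. Choosing each $w_j$ uniformly on the unit sphere of $W_{j-1}$ generates the invariant measure on $\mathcal I$.

Let $\iota_e$ denote contraction with $\omega(e,\cdot)$. Let $v^{[j]}$ be the orthogonal projection of $\iota_{w_j}\cdots\iota_{w_1}v$ onto $\Lambda^{k-j}(W_j\otimes\mathbb C)$. The map $v\mapsto v^{[j]}$ is linear, does not increase norms, and preserves decomposability. Moreover,

$$
\langle w,v\rangle=\pm\,\omega(w_k,v^{[k-1]}). \tag{7}
$$

For real $v$, define a measure $\lambda_v=\delta(\langle w,v\rangle)\,d\nu^-(w)$ by letting the delta function act on $w_k$ in (7). For a real $k$-vector $X$, put

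$$
\mathcal N_v(X)=\pi\int|\langle w,X\rangle|\,d\lambda_v(w).
$$

This is a seminorm in $X$. It vanishes at $X=v$ and is unchanged when $v$ and $X$ are rescaled together.

**Lemma 3.** *Let $s=1/10$, and let $v,v'$ be non-zero decomposable complex $k$-vectors. Then*

$$
\big|U(v)-\ln\|v\|\big|\le C,\qquad |U(v)-U(v')|\le C\|v-v'\|\big(\|v\|^{-1}+\|v'\|^{-1}\big). \tag{8}
$$

*If $v$ is real and $X$ is any real $k$-vector, then $\mathcal N_v(X)$ and $U(v+iX)-U(v)$ both lie between $0$ and $C\|X\|/\|v\|$. Furthermore,*

$$
|U(v+iX)-U(v)-\mathcal N_v(X)|\le C\,(\|X\|/\|v\|)^{1+s}, \tag{9}
$$

$$
|U(v')-U(v+iX)|\le C\|v'-v-iX\|\big(\|v\|^{-1}+\|v'\|^{-1}\big). \tag{10}
$$

The proof is in Appendix B. We next derive two identities:

$$
\mathbb E\,U(M_1v)=U(v)+\Gamma_k(0),\qquad \mathbb E\,\mathcal N_{M_1v}(M_1X)=\mathcal N_v(X). \tag{11}
$$

Since $\langle w,M_1v\rangle=\langle M_1^{-1}w,v\rangle$ and $\nu^-$ is stationary, the first holds with some constant in place of $\Gamma_k(0)$. To identify the constant, let $v$ be uniformly distributed over unit decomposable complex $k$-vectors. The singular value decomposition gives, for every invertible $P$,

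$$
\ln\|\Lambda^kP\|-C\le\mathbb E_v\ln\|Pv\|\le\ln\|\Lambda^kP\|. \tag{12}
$$

Taking $P=M^{(m)}$ with $m\to\infty$ and using (8) shows that the constant is $\Gamma_k(0)$. The first identity also holds for $v+i\varepsilon X$, by the same stationarity. The second follows on letting $\varepsilon\to0$, by (9) and dominated convergence.

### 4.3 Reduction to a Finite Segment

Let $v$ and $w$ have laws $\nu^+$ and $\nu^-$, independently of each other and of the slices. Switch on the field in $m$ slices only, and set

$$
F_m(\alpha)=\mathbb E\ln\left|\frac{\langle w,T^{(m)}v\rangle}{\langle w,M^{(m)}v\rangle}\right|
=\mathbb E\big[U(T^{(m)}v)-U(M^{(m)}v)\big].
$$

**Lemma 4.** *There is $q<1$ such that, for all sufficiently small $\alpha$ and all $m\ge0$,*

$$
\big|\Gamma_k(\alpha)-\Gamma_k(0)-\big(F_{m+1}(\alpha)-F_m(\alpha)\big)\big|\le Cq^m|\alpha|. \tag{13}
$$

The factor $|\alpha|$ on the right is what will permit the interchange of limits.

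*Proof.* We begin with the contraction argument of Le Page [12]. For $k$-vectors $x,y$, let $[x,y]=(\|x\|^2\|y\|^2-|x^*y|^2)^{1/2}$. Then $d(v,v')=[v,v']/(\|v\|\|v'\|)$ is a metric on complex $k$-planes. Let $\varkappa(P)$ be the product of the two largest singular values of $\Lambda^kP$, so that $[Px,Py]\le\varkappa(P)[x,y]$. Put

$$
Q(P;v,v')=\varkappa(P)\,\frac{\|v\|\,\|v'\|}{\|Pv\|\,\|Pv'\|}.
$$

Then $d(Pv,Pv')\le Q\,d(v,v')$, and $Q$ is submultiplicative along products. By (8) and (11), uniformly in $v$ and $v'$,

$$
\mathbb E\ln Q(M^{(n)};v,v')\le-n\big(\gamma_k(0)-\gamma_{k+1}(0)\big)+o(n).
$$

By (6), we can fix $n$ so that the right side is at most $-3$. By continuity, $\mathbb E\ln Q(T^{(n)};v,v')\le-2$ for small $\alpha$. Expanding $Q^\theta$ to second order in $\theta$ and using the moment bounds gives $\mathbb E\,Q^\theta\le1-\theta$ for a small $\theta\in(0,1)$. Iteration yields

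$$
\sup_{v,v'}\mathbb E\,Q(T^{(m)};v,v')^\theta\le Cq^m \tag{14}
$$

for small $\alpha$, including $\alpha=0$.

Now consider the function $\Psi(v)=\mathbb E[U(T_1v)-U(M_1v)]$ on complex $k$-planes. By (8), it is bounded by $C|\alpha|$ and has Lipschitz constant at most $C$. Hence

$$
|\Psi(v)-\Psi(v')|\le C|\alpha|^{1-\theta}d(v,v')^\theta. \tag{15}
$$

Eq. (11) gives $\mathbb E\,U(T_1v)=U(v)+\Gamma_k(0)+\Psi(v)$. Therefore, with $v$ of law $\nu^+$,

$$
F_{m+1}-F_m=\Psi_m,\qquad \Psi_m:=\mathbb E\,\Psi(T^{(m)}v).
$$

By stationarity, $\Psi_m=\mathbb E\,\Psi(T_{m+1}\cdots T_2M_1v)$. This differs from $\Psi_{m+1}$ only in the first slice. Thus (14) and (15) give

$$
|\Psi_{m+1}-\Psi_m|\le C|\alpha|^{1-\theta}q^m\,\mathbb E\,d(T_1v,M_1v)^\theta\le Cq^m|\alpha|.
$$

So $\Psi_m$ converges at the rate claimed. By (14), its limit does not depend on the initial law of $v$. For the uniform law on complex planes, (8) and (12) identify the limit as $\Gamma_k(\alpha)-\Gamma_k(0)$. ∎

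## 5 Exact Results

Let $v$ have law $\nu^+$ and unit norm, and put $v_m=M^{(m)}v$. Define

$$
r_m(\alpha)=\mathbb E\,\mathcal N_{v_m}\big(Y^{(m)}\cdot v_m\big),\qquad
p_k=\int\!\!\int d\lambda_v(w)\,d\nu^+(v).
$$

Both are zero-field averages. The seminorm $r_m$ is the leading term of (2) for a segment of length $m$. The number $p_k$ is the density at zero of the overlap $\langle w,v\rangle$.

**Theorem.** *Consider Model I or II, with the assumptions on the disorder made in Section 2. For every $E$ and every $1\le k\le N$, the following statements hold.*

(i) *The limit $c_k(\alpha)=\lim_{m\to\infty} r_m(\alpha)/m$ exists and is a seminorm. For some $\eta>0$, as $\alpha\to0$,*

$$
\Gamma_k(\alpha)=\Gamma_k(0)+c_k(\alpha)+O(|\alpha|^{1+\eta}).
$$

(ii) *The seminorm $c_N$ vanishes identically.*

(iii) *Let $k<N$. If $p_k=0$, then $c_k$ vanishes identically. If $p_k>0$, then $c_k(\alpha)>0$ for every $\alpha$ that is not a pure gauge.*

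(iv) *If some admissible slice has at least $N-k+1$ open channels, then $p_k>0$.*

Since $1/\xi=\Gamma_N-\Gamma_{N-1}$, we obtain the result announced in (1).

**Corollary.** *In the same setting, suppose that some admissible slice has at least two open channels. Then*

$$
\frac1{\xi(\alpha)}=\frac1{\xi(0)}-c_{N-1}(\alpha)+O(|\alpha|^{1+\eta}),
$$

*and $c_{N-1}$ is a norm on vector potentials modulo pure gauges. In Model II, at every energy, $1/\xi$ decreases by $c\sqrt t+o(\sqrt t)$ with $c>0$.*

### 5.1 Existence of the Slope

By (5), we have $T^{(m)}v=v_m+iY^{(m)}\cdot v_m+O(|\alpha|^2)$. Eqs. (9) and (10), together with the moment bounds, give

$$
|F_m(\alpha)-r_m(\alpha)|\le C_1^m|\alpha|^{1+s} \tag{16}
$$

for some $C_1>1$.

Apply (13) to $\varepsilon\alpha$ for two values of $m$, subtract, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. By (16), the differences $r_{m+1}-r_m$ form a Cauchy sequence. Their limit $c_k$ satisfies

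$$
|r_{m+1}-r_m-c_k|\le Cq^m|\alpha|,\qquad |r_m-m\,c_k|\le C|\alpha|. \tag{17}
$$

In particular $c_k=\lim r_m/m$, so $c_k$ is a seminorm. Combining (13), (16) and (17), we find

$$
|\Gamma_k(\alpha)-\Gamma_k(0)-c_k(\alpha)|\le C\big(q^m|\alpha|+C_1^m|\alpha|^{1+s}\big).
$$

Choose the largest $m$ with $C_1^m\le|\alpha|^{-s/2}$. This proves (i).

### 5.2 The Special Case $k=N$

Let $v,w\in\mathcal I$ with $\langle w,v\rangle=0$, and let $Z\in\mathfrak m$. We differentiate the determinant that defines the overlap. If its matrix has rank less than $k-1$, then $\langle w,Z\cdot v\rangle=0$. If the rank is $k-1$, then

$$
\langle w,Z\cdot v\rangle=\kappa\,\omega(y,Zx),\qquad\kappa\ne0, \tag{18}
$$

where $x$ spans $v\cap w^\perp$, $y$ spans $w\cap v^\perp$, and $\kappa$ does not depend on $Z$.

For $k=N$ we have $v^\perp=v$ and $w^\perp=w$, so $x$ and $y$ are parallel. Since $JZ$ is antisymmetric, (18) vanishes. Hence every $r_m$ is zero, which proves (ii).

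### 5.3 Absence of Cancellations

Let $k<N$. If $p_k=0$, then $\lambda_v=0$ for $\nu^+$-almost every $v$, so every $r_m$ vanishes. Assume now that $p_k>0$ and that $\alpha$ is not a pure gauge. By (17), it suffices to show that $r_m(\alpha)$ is unbounded in $m$.

*Step 1: if $\lambda_v\ne0$, then the seminorm $Z\mapsto\mathcal N_v(Z\cdot v)$ on $\mathfrak m$ is not zero.*

For $\lambda_v$-almost every $w$ we have $v^{[k-1]}\ne0$; see (20) below. The first $k-1$ rows of the overlap matrix are then independent, and (18) applies. The projections of $x$ and $y$ onto $W_{k-1}$ are non-zero multiples of $v^{[k-1]}$ and $w_k$, respectively.

Under $\lambda_v$, the vector $w_k$ has a density on the unit sphere of a subspace of dimension $2(N-k)+1\ge3$. Hence $x$ and $y$ are almost never parallel. So $y^TAx\ne0$ for some antisymmetric matrix $A=JZ$. We may remove the trace of $Z$, because $\omega(y,x)=0$. Thus the functional (18) is non-zero on $\mathfrak m$ for almost every $w$, which proves the claim.

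*Step 2: resampling.*

Divide the wire into blocks of the length $n$ given by Lemma 1(b). Let $(P_j,X_j)$ be the pair $(M^{(n)},Y^{(n)})$ for block $j$. Given $P_j$, let $X_j'$ be an independent copy of $X_j$, chosen independently for different blocks. Put $Z_j=X_j-X_j'$ and $u_j=P_j\cdots P_1v$. Conditionally on $v$ and all the $P_j$, the $Z_j$ are independent and symmetric, and they have densities on $\mathfrak m$.

For a finite set $\mathcal J$ of blocks and $l\ge\max\mathcal J$, define

$$
S_l(\mathcal J)=\sum_{j\in\mathcal J}P_l\cdots P_{j+1}(Z_j\cdot u_j),\qquad
\mathcal E(\mathcal J)=\mathbb E\,\mathcal N_{u_l}\big(S_l(\mathcal J)\big).
$$

By (11), $\mathcal E(\mathcal J)$ does not depend on $l$. The triangle inequality and the conditional Jensen inequality give

$$
2r_{ln}\ge\mathcal E(\{1,\dots,l\})\ge\mathcal E(\mathcal J). \tag{19}
$$

The plane $u_j$ has law $\nu^+$, so $\mathcal E_0=\mathcal E(\{j\})$ does not depend on $j$. It is strictly positive, by Step 1, the assumption $p_k>0$, and the conditional density of $Z_j$.

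*Step 3: distant blocks contribute additively.*

Fix $\mathcal J$ and let $l\to\infty$. Since $\mathcal N_u(u)=0$, Lemma 3 gives $\mathcal N_u(X)\le C[u,X]/\|u\|^2$. Eq. (14), at zero field and with $v=v'$, therefore shows that $\mathcal N_{u_l}(S_l(\mathcal J))\to0$ in probability. Its expectation nevertheless remains equal to $\mathcal E(\mathcal J)$.

Every seminorm satisfies

$$
\mathcal N(x+y)\ge\mathcal N(x)+\mathcal N(y)-2\min\{\mathcal N(x),\mathcal N(y)\}.
$$

Consequently,

$$
\mathcal E(\mathcal J\cup\{l\})\ge\mathcal E(\mathcal J)+\mathcal E_0
-2\,\mathbb E\min\big\{\mathcal N_{u_l}(S_l(\mathcal J)),\ \mathcal N_{u_l}(Z_l\cdot u_l)\big\}.
$$

The second entry of the minimum has a fixed integrable law, so the last expectation tends to zero. Adding a sufficiently distant block thus increases $\mathcal E$ by at least $\mathcal E_0/2$. We can repeat this indefinitely. By (19), $r_m$ is unbounded, which proves (iii).

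### 5.4 Open Channels

To prove (iv), we construct two planes of positive density whose overlap matrix has rank $k-1$.

Let $n$ be as in Lemma 1(a), and let $M$ be the zero-field transfer matrix of the given admissible slice. After a small change of the slice, we may assume that $M^n$ has simple spectrum. Indeed, its discriminant is a polynomial in the entries, and it is non-zero for large, widely separated diagonal entries. A small change does not close any channel.

Write $\mathbb R^{2N}=E^u\oplus E^c\oplus E^s$ for the expanding, elliptic and contracting spaces of $M$. Then $\ell=\dim E^u\le k-1$. Choose $n_i\to\infty$ such that $M^{n_i}\to1$ on $E^c$.

Suppose that $v\in\mathcal I$ is transversal to $E^c\oplus E^s$. Then $v\cap E^s=0$, because $v$ is isotropic. The projection $v^c$ of $v\cap(E^c\oplus E^s)$ onto $E^c$ is an isotropic plane of dimension $k-\ell$, and $M^{n_i}v\to E^u\oplus v^c$. The support of $\nu^+$ has interior points and is mapped into itself by all admissible slices. Therefore the closed set

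$$
\Sigma=\{u\subset E^c:\ E^u\oplus u\in\operatorname{supp}\nu^+\}
$$

is not empty.

For $P\in G$ near $M^n$, we have $(P(E^u\oplus u))^c=P^cu$, where

$$
P^c=P_{cc}-P_{cu}P_{uu}^{-1}P_{uc}\in\mathrm{Sp}(E^c).
$$

The map $P\mapsto P^c$ is open, since it commutes with left multiplication by $\mathrm{Sp}(E^c)$. By Lemma 1(a), products of $n$ admissible slices fill open sets arbitrarily close to $M^n$. Hence $\Sigma$ is mapped into itself by an open set of elements of $\mathrm{Sp}(E^c)$ close to $M^n|_{E^c}$.

Simple eigenvalues of a symplectic matrix cannot leave the unit circle under a small perturbation. These elements therefore have simple unimodular spectrum, and their inverses are limits of their positive powers. It follows that $\Sigma$ is invariant under the group they generate, which is the connected group $\mathrm{Sp}(E^c)$. Thus $\Sigma$ contains every isotropic $(k-\ell)$-plane of $E^c$.

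Now choose $w$ transversal to $E^u\oplus E^c$ with $\rho^-(w)>0$. Let $w^c$ be the projection of $w\cap(E^u\oplus E^c)$ onto $E^c$. Since $k-\ell\ge1$, there is $u\in\Sigma$ with $\dim(w^c\cap u^\perp)=1$. Then $v=E^u\oplus u$ lies in the support of $\nu^+$, and $\dim(w\cap v^\perp)=1$.

Rotating both planes by a suitable element of $\mathrm U(N)$ near the identity makes $\rho^+(v)>0$ and keeps $\rho^-(w)>0$. Choose an orthonormal basis of $w$ with $w_k\in v^\perp$. The span of $w_1,\dots,w_{k-1}$ meets $v^\perp$, and hence $v$, only in zero. This gives $v^{[k-1]}\ne0$. By continuity, a neighbourhood of this configuration contributes a positive amount to $p_k$. This proves (iv) and completes the proof of the theorem. ∎

## 6 Discussion

Attach a segment of length $L$ to ideal field-free leads with $N$ open channels. Its conductance per spin is $g=\sum_{j=1}^N\cosh^{-2}x_j$. Here $e^{\pm x_j}$ are the singular values of $T^{(L)}$ after fixed real symplectic changes of basis [17]. Hence $L^{-1}\ln g\to-2/\xi$ almost surely. Under the hypotheses of the corollary,

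$$
\lim_{L\to\infty}\frac1L\ln\frac{g(\alpha)}{g(0)}=2c_{N-1}(\alpha)+O(|\alpha|^{1+\eta}).
$$

A weak field therefore raises the conductance of almost every long wire by a factor that is exponential in its length.

For each finite sample, $g$ is a smooth and even function of $\alpha$. It has no linear term, just as the Lorentzian of [1] has none. The weak-field expansion of $g$ thus does not commute with the limit $L\to\infty$. The finite-size quantity $F_m$ behaves better because its boundary conditions are real, so its amplitude has zeros already at finite length. For the wires covered by the corollary, no interpolation formula for $\xi(B)$ that is differentiable at $B=0$ can be exact at small fields.

The slope is produced by rare configurations. In Section 5.3, the influence of a distant block tends to zero in probability while its mean stays constant. Different blocks dominate in different configurations, and for this reason their contributions add instead of cancelling. The formula $c_k=\lim(r_{m+1}-r_m)$ is analogous to Goldie's formula for the tail constant of a random affine recursion with tail exponent one [18].

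Some condition on the energy is necessary. Take Model I with bounded disorder and $E$ above the zero-field spectrum. The diamagnetic inequality shows that a field cannot increase the modulus of the Green function. Since the Green function decays at the rate $\gamma_N$, we have $\gamma_N(\alpha)\ge\gamma_N(0)$, and the theorem forces $c_{N-1}=0$. Both alternatives in (iii) therefore occur.

## 7 Conclusions

For Anderson wires whose disorder has a density and finite moments, and for which an admissible slice has two open channels, a sufficiently weak field that is uniform along the wire increases the localization length. The increase is linear in $|B|$. The proof requires neither isotropy of the channels nor weak disorder nor a large cross section, and it applies equally to the Pandey–Mehta chain.

The result concerns the onset of the crossover at fixed width. It gives no bounds uniform in $N$, and it does not prove the doubling of $\xi$. It also makes no statement about discrete disorder or about the decay of the mean conductance.

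## Appendix A

We prove Lemma 1. Let $\varepsilon$ be a formal variable with $\varepsilon^2=0$. The matrices $(1+\varepsilon Y)M$, with $Y\in\mathfrak m$ and $M\in G$, form a Lie group with Lie algebra $\mathfrak{sp}\oplus\varepsilon\mathfrak m$.

For a finite sequence $p$ of slices with arbitrary real values of the random entries, let $\hat T(p)=(1+\varepsilon Y^{(n)})M^{(n)}$. This map is polynomial in the entries and multiplicative under concatenation. Let $\mathfrak w(p)$ be the image of $d\hat T\,\hat T^{-1}$ at $p$, and let $\mathfrak h$ be the span of all the $\mathfrak w(p)$. We have

$$
\mathfrak w(pp')=\mathfrak w(p)+\operatorname{Ad}\hat T(p)\,\mathfrak w(p').
$$

Thus $\mathfrak h$ is invariant under every $\operatorname{Ad}\hat T(p)$. Differentiating in $p$ shows that $\mathfrak h$ is a Lie algebra. If $\mathfrak w(p)$ has maximal dimension, the same identity gives $\operatorname{Ad}\hat T(p)\,\mathfrak h\subset\mathfrak w(p)$, so that $\mathfrak w(p)=\mathfrak h$.

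A polynomial map that is a submersion at one point is a submersion outside a proper algebraic set. It therefore suffices to determine $\mathfrak h$.

**Proof of (a).** Let $\mathfrak h_0$ be the projection of $\mathfrak h$ to $\mathfrak{sp}$. Let $\Pi_x$ be the projector on site $x$, let $K=E-H_n(0)$, and put

$$
e_x=\begin{pmatrix}0&\Pi_x\\0&0\end{pmatrix},\qquad f_x=\begin{pmatrix}0&0\\\Pi_x&0\end{pmatrix}.
$$

Varying a diagonal entry shows that $e_x\in\mathfrak h_0$. Moreover,

$$
M^{-1}e_xM=-f_x,\qquad Me_xM^{-1}=\begin{pmatrix}-K\Pi_x&K\Pi_xK\\-\Pi_x&\Pi_xK\end{pmatrix}.
$$

The commutators $[e_x,f_x]$ span a split Cartan subalgebra. Hence $\mathfrak h_0$ contains each root component of each of its elements. The upper left block above supplies the off-diagonal generators of $\mathfrak{gl}_N$ for all pairs with $K_{xy}\ne0$. These pairs form a connected graph, so we obtain all of $\mathfrak{gl}_N$. Together with the $e_x$ and $f_x$, this generates $\mathfrak{sp}$.

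**Proof of (b).** By (a) and irreducibility, $\mathfrak h\cap\varepsilon\mathfrak m$ is either zero or all of $\varepsilon\mathfrak m$. We must exclude the first case. In Model II, varying $H^{(A)}$ does so at once.

In Model I, suppose that the intersection is zero. Then $\mathfrak h$ is the graph of a cocycle from $\mathfrak{sp}$ to $\mathfrak m$. By Whitehead's lemma, $\mathfrak h=\operatorname{Ad}(1+\varepsilon Z)\,\mathfrak{sp}$ for some $Z\in\mathfrak m$. Each $(1+\varepsilon Y)M$ normalizes $\mathfrak h$, where $Y$ is the fixed matrix (4). So $Y-Z+MZM^{-1}$ commutes with $\mathfrak{sp}$ and must vanish:

$$
MZM^{-1}=Z-Y\qquad\text{for every value of }V.
$$

Write $Z=\begin{pmatrix}Z_1&Z_2\\Z_3&Z_1^T\end{pmatrix}$. Differentiating in $V(x)$ shows that $Z$ commutes with every $f_x$, and that $Z-Y$ commutes with every $e_x$. The first fact gives $Z_2=0$ and $Z_1=\operatorname{diag}(\chi_x)$. The second gives $Z_3=0$. Then

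$$
Y=Z-MZM^{-1}=\begin{pmatrix}0&hZ_1-Z_1h\\0&0\end{pmatrix}.
$$

Comparison with (4) yields $\alpha_x=0$ and $\alpha_{xy}=\chi_x-\chi_y$. Thus $\alpha$ is a pure gauge, contrary to the assumption. ∎

## Appendix B

We prove Lemma 3. The last vector $w_k$ is integrated by one-dimensional potential theory. The other vectors are controlled by a negative moment.

### A negative moment

For every unit decomposable complex $v$, we claim that

$$
\mathbb E\,\|v^{[k-1]}\|^{-1-s}\le C, \tag{20}
$$

where the expectation refers to the invariant measure. Condition successively on $w_1,w_2,\dots$, and use $\|v^{[j]}\|=\|w_j\wedge\iota_{w_j}v^{[j-1]}\|$. It then suffices to prove

$$
\mathbb E\,\|e\wedge\iota_ev\|^{-1-s}\le C \tag{21}
$$

for unit decomposable $v\in\Lambda^d\mathbb C^{2m}$, with $2\le d\le m\le N$ and $e$ uniform on the real unit sphere.

We have

$$
\|e\wedge\iota_ev\|\ge\|\iota_ev\|\,\operatorname{dist}(e,v).
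$$

The squares of the two factors are real quadratic forms in $e$, with eigenvalues in $[0,1]$ and with traces $d$ and $2m-d$. Such a form of integer trace $r$ has at least $r$ eigenvalues that are at least $1/(2m)$. Its square root therefore has uniformly bounded negative moments of every order below $r$.

Unless $d=m=2$, the two traces are at least $2$ and $3$. Hölder's inequality with exponents $5/3$ and $5/2$ then proves (21), since $\frac{11}{10}\cdot\frac53<2$ and $\frac{11}{10}\cdot\frac52<3$.

Let $d=m=2$. Then $\iota_ev=Ae$, where $JA$ is antisymmetric, $\|A\|_{\rm HS}^2=2$ and $|\operatorname{tr}A|\le2$. Remove the trace of $A$, and then pass to the larger of its real and imaginary parts. This does not increase $\|e\wedge Ae\|$, and it leaves $\|A\|_{\rm HS}^2\ge\frac12$.

Identify $\mathbb R^4$ with $\mathbb C^2$ by means of $J$. The complex-linear part of $A$ is Hermitian and traceless, and the antilinear part is antisymmetric. After a unitary change of basis,

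$$
A(z_1,z_2)=y\,(z_1,-z_2)+x\,(-\bar z_2,\bar z_1),\qquad x,y\ge0,\quad x^2+y^2\ge\tfrac18.
$$

Projecting onto the complex line through $(-\bar z_2,\bar z_1)$ gives

$$
\|e\wedge Ae\|\ge|x-2yz_1z_2|.
$$

If $x\ge2y$, this is bounded below. Otherwise $y$ is bounded below. The variable $\zeta=2z_1z_2$ has density $(2\pi)^{-1}(1-|\zeta|^2)^{-1/2}$ on the unit disc. Every disc of radius $\delta$ therefore has probability at most $C\delta^{3/2}$. This proves (21) in the remaining case.

### The last vector

Let $\rho$ be a $C^1$ function on the unit sphere of $\mathbb R^n$, with $n\ge2$. For non-zero $z\in\mathbb C^n$, put $u(z)=\int\ln|e\cdot z|\,\rho(e)\,de$. With constants depending only on $n$ and $\|\rho\|_{C^1}$, we claim that

$$
\Big|u(z)-\ln|z|\int\rho\,\Big|\le C,\qquad |u(z)-u(z')|\le C|z-z'|\big(|z|^{-1}+|z'|^{-1}\big). \tag{22}
$$

For real $z$ and $y$, we also claim that

$$
\Big|u(z+iy)-u(z)-\pi\int\delta(e\cdot z)\,|e\cdot y|\,\rho(e)\,de\Big|\le C\,(|y|/|z|)^{1+s}. \tag{23}
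$$

Multiply $\rho$ by a normalized radial bump function. Up to an additive constant, $u(z)=\int_{\mathbb R^n}\ln|x\cdot z|\,f(x)\,dx$ with $f\in C_c^1$. Write $x=(x_1,\tilde x)$ and $z=(z_1,\tilde z)$, with coordinates ordered so that $|z_1|\ge|z|/(2\sqrt n)$. Integrating over $x_1$ first gives

$$
\ln|z_1|\int f+\int\phi_{\tilde x}(-\tilde x\cdot\tilde z/z_1)\,d\tilde x,\qquad
\phi_{\tilde x}(\zeta)=\int\ln|t-\zeta|\,f(t,\tilde x)\,dt.
$$

The gradient of $\phi_{\tilde x}$ is the Cauchy integral of a compactly supported $C^1$ function, so it is uniformly bounded. This gives the first bound in (22), and a local Lipschitz constant $C/|z|$ for $u$. If $|z-z'|\le|z|/2$, the second bound follows by integrating along the segment. Otherwise it follows from the first bound.

For (23), rotate and rescale so that $z=(1,0,\dots,0)$. If $|y|\ge\frac12$, the claim follows from (22). If $|y|<\frac12$, the argument of $\phi_{\tilde x}$ is $-i\tilde x\cdot\tilde y+O(|y|^2)$, and $\ln|1+iy_1|=O(|y|^2)$. For bounded real $\beta$,

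$$
\phi_{\tilde x}(i\beta)-\phi_{\tilde x}(0)=\frac12\int\ln\Big(1+\frac{\beta^2}{t^2}\Big)f(t,\tilde x)\,dt
=\pi|\beta|\,f(0,\tilde x)+O(|\beta|^{1+s}).
$$

Here we used $|f(t,\tilde x)-f(0,\tilde x)|\le C\min(|t|,1)$. Integrating over $\tilde x$ proves (23).

### Completion of the proof

Fix $w_1,\dots,w_{k-1}$. By Lemma 2, $\rho^-$ has a uniformly bounded $C^1$ norm as a function of $w_k$. In view of (7), we may apply (22) and (23) on $W_{k-1}$, with $z=Jv^{[k-1]}$ and $y=JX^{[k-1]}$. For real $z$ and $y$, we have $|z+iy|\ge|z|$, and the delta-function integral in (23) is at most $C|y|/|z|$. Averaging over $w_1,\dots,w_{k-1}$ with the help of (20) gives all the upper bounds in Lemma 3. Finally, $U(v+iX)\ge U(v)$ holds pointwise under the integral. ∎
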